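# A speed limit for exact Markov chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian Monte Carlo leaves its target exactly invariant, and on smooth product targets in dimension $d$ it travels a distance of order $d^{1/4}$ per gradient evaluation. We show that exact invariance imposes such a limit on every algorithm, in the worst case. We consider potentials with a known minimizer and a Hessian between $I_d$ and $2I_d$, accessed through their values and any fixed number of derivatives. If an algorithm preserves every such target, then on some target, started at stationarity, it is unlikely to travel further than $nd^{1/4+\varepsilon}$ with $n$ queries. The exponent is attained with three queries. Consequently, coupled invariant chains with independent stationary starts need $d^{1/4-\varepsilon}$ queries to meet in the worst case. We prove the same worst-case bound for the expected cost of a perfect sample, and of a warm start with a bounded density ratio. Since sampling to constant accuracy takes only $d^{o(1)}$ queries in this class, exactness has a polynomial price. The bounds on cost become $d^{1/6-\varepsilon}$ if the Hessian is also Lipschitz in Frobenius norm. We do not prove matching upper bounds on these costs.

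**Keywords**: Coupling, Hamiltonian Monte Carlo, Lower bound, Perfect simulation, Query complexity, Warm start.

## 1 Introduction

### 1.1 The cost of exactness

The Metropolis–Hastings correction makes Hamiltonian Monte Carlo exact, in the sense that the target is invariant for every step size. Heng and Jacob (2019) rely on this property to obtain unbiased estimators from two coupled chains, following Jacob et al. (2020). They propose this as a widely applicable substitute for perfect simulation (Propp and Wilson, 1996), and they choose Hamiltonian dynamics for its scaling with dimension. On smooth product targets the step size can be of order $d^{-1/4}$ (Beskos et al., 2013), so each gradient evaluation moves the state by about $d^{1/4}$. Independent draws are about $d^{1/2}$ apart, which leads to a cost of order $d^{1/4}$. Chen and Gatmiry (2023) and Zhang et al. (2026) establish this rate for more general targets with a Lipschitz Hessian. It is natural to ask whether some other exact method, or some perfect sampler, could be much faster.

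Existing lower bounds leave this open. Those that are polynomial in $d$ concern particular algorithms (Chewi et al., 2021; Lee et al., 2021a; Wu et al., 2022), or the estimation of normalizing constants (Ge et al., 2020). To our knowledge, the bounds that hold for all samplers at a fixed condition number are logarithmic in $d$ (Chewi et al., 2023; OpenAI, 2026). For approximate sampling no polynomial bound is possible: OpenAI (2026) reaches total variation error $1/10$ with $C_\varepsilon d^{\varepsilon}$ queries for every $\varepsilon>0$, on the class studied here. Moreover, on finite spaces, Göbel et al. (2024) convert rapidly mixing chains into perfect samplers. They ask whether approximate and perfect sampling can differ in complexity, and suggest extending their reduction to continuous spaces. One might therefore expect exactness to be almost free.

We show that, in terms of queries, it is not. Section 2 bounds the distance that any exactly invariant algorithm can travel per query, and deduces a lower bound on meeting times. Section 3 gives lower bounds for perfect simulation, warm starts and high-accuracy sampling. No form is imposed on the algorithm, which may be non-reversible, use higher derivatives and make a random number of queries.

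Some ingredients have precedents. Impossibility results for exact simulation often compare two inputs that a run fails to distinguish (Asmussen et al., 1992; Jacob and Thiery, 2015). It is also known that particular acceptance rules deteriorate when the noise in a log-density ratio exceeds order one (Ceperley and Dewing, 1999; Doucet et al., 2015). Here the oracle is noiseless, and we show that the roughness of the potential has the same effect on every algorithm. The proofs use a projection representation of isotropic fields in the manner of Matheron (1973), and a multiscale interpolation in the manner of Whitney (1934).

### 1.2 Notation

The Euclidean norm is $|\cdot|$. The operator and Frobenius norms of a matrix are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$. For a function $f$ on $\mathbb R^d$, the matrix $\nabla^3f(x)[e]$ is the derivative of $\nabla^2f$ in the direction $e$. We fix an integer $p\ge3$, and write $J_xf$ for the vector of all partial derivatives of $f$ at $x$ of orders $0,\ldots,p$. A potential $U$ defines the target $\pi_U(dx)\propto\exp\{-U(x)\}dx$. Constants $c,C>0$ may change between lines and depend only on $p$ and on a parameter $\varepsilon\in(0,1/6)$. The phrase "for large $d$" refers to a threshold with the same dependence.

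### 1.3 Algorithms with oracle access

**Assumption 1** (Well-conditioned potential). *The potential $U$ is $p$ times continuously differentiable, with $U(0)=0$, $\nabla U(0)=0$ and $I_d\preceq\nabla^2U(x)\preceq2I_d$ for all $x$.*

**Assumption 2** (Lipschitz Hessian). *For all $x,x'$, we have $\|\nabla^2U(x)-\nabla^2U(x')\|_{\rm F}\le|x-x'|$.*

Let $\mathcal U_2$ be the class of potentials satisfying Assumption 1, and $\mathcal U_3$ the class satisfying both assumptions. Lower bounds for these classes carry over to larger ones.

An *algorithm* receives an input $X\in\mathbb R^d$ and an independent random seed. It queries points $x$ one at a time, receiving $J_xU$ for each, and eventually returns $Y\in\mathbb R^d$. Every decision is a measurable function of the input, the seed and the earlier answers. The algorithm has no other information on $U$, and its computation is unrestricted. We write $N$ for the number of queries, $K_U(x,\cdot)$ for the law of $Y$ given $X=x$, and ${\rm pr}_U$ and $E_U$ for probability and expectation when $X\sim\pi_U$.

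For $M\ge1$ and $\delta\in[0,1)$, the algorithm is *$(M,\delta)$-accurate* on $\mathcal U_\nu$ if, for every $U\in\mathcal U_\nu$ and every Borel set $A$,
$$
\int\pi_U(dx)K_U(x,A)\le M\pi_U(A)+\delta. \tag{1}
$$
It is *invariant* if (1) holds with $M=1$ and $\delta=0$. A *sampler* is an algorithm that ignores its input, and a *perfect sampler* is an invariant sampler.

Any fixed number of iterations of a Metropolis–Hastings method is an invariant algorithm. This includes the mixture of Hamiltonian and random walk kernels of Heng and Jacob (2019). Methods with a persistent Gaussian velocity are included by drawing that velocity at the start.

## 2 Invariant algorithms

### 2.1 Distance travelled per query

Set $\alpha_\nu=1/2-1/(2\nu)$, so that $\alpha_2=1/4$ and $\alpha_3=1/3$.

**Theorem 1.** *Let $\nu\in\{2,3\}$. For large $d$, for every algorithm that is invariant on $\mathcal U_\nu$ and every integer $n\ge1$, there exists $U\in\mathcal U_\nu$ such that*
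$$
{\rm pr}_U\left(N\le n,\ |Y-X|\ge n\,d^{\alpha_\nu+\varepsilon}\right)\le1/d .
$$

The proof has two parts. First, a run that travels far with few queries leaves wide gaps among the spheres surrounding its output. Raising the potential by $s$ inside such a sphere reduces the mass there by a factor of about $e^{-s}$, so an invariant algorithm must enter that region less often. Yet the change affects no derivative at any query point, and can be noticed only through the values of $U$.

Second, we add to the potential a Gaussian random field whose increment across a gap of width $g$ is uncertain by about $g^\nu d^{-(\nu-1)/2}$. This conceals the change once $g$ exceeds $d^{\alpha_\nu}$. The main difficulty is that the algorithm selects its output, and hence the relevant spheres, after seeing the field. We control this selection by averaging over the radius of the sphere.

The exponent $\alpha_2$ cannot be lowered.

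**Proposition 1.** *For $d\ge4$, there is an algorithm with three queries that is invariant on $\mathcal U_2$ and satisfies ${\rm pr}_U(|Y-X|\ge d^{1/4}/13)\ge3/4$ for every $U\in\mathcal U_2$.*

Moves of this size are known from the analysis of the Metropolis-adjusted Langevin algorithm (Chewi et al., 2021; Wu et al., 2022) and of the proximal sampler (Lee et al., 2021b; Fan et al., 2023). We give a short proof for completeness. Theorem 1 shows that no proposal with a bounded number of queries improves on them by a power of $d$ throughout $\mathcal U_2$.

### 2.2 Meeting times of coupled chains

Consider two chains $(X_k)$ and $(X'_k)$, each with kernel $K_U$, started independently from $\pi_U$. Let $\tau$ be their meeting time under a coupling that is faithful, meaning that they stay together after meeting.

**Corollary 1.** *Let $\nu\in\{2,3\}$, and let an algorithm be invariant on $\mathcal U_\nu$ with $E_U(N)\le Q$ for all $U\in\mathcal U_\nu$. For large $d$ and every integer $k\ge1$ with $kQ\le d^{1/(2\nu)-\varepsilon}$, there exists $U\in\mathcal U_\nu$ such that every faithful coupling satisfies ${\rm pr}(\tau\le k)\le3d^{-\varepsilon/2}$.*

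On $\mathcal U_2$, therefore, no choice of invariant kernel or coupling brings the worst-case cost of meeting below $d^{1/4-\varepsilon}$. The coupling may even be designed with full knowledge of $U$.

### 2.3 Algorithms that do not evaluate the potential

Some exact methods use derivatives only. An example is the bouncy particle sampler simulated by thinning (Bouchard-Côté et al., 2018). For such methods no random field is needed, and the limit is stricter.

**Theorem 2.** *Suppose that an algorithm is invariant on $\mathcal U_2$ and uses only derivatives of orders $1,\ldots,p$. For the Gaussian potential $U_0(x)=3|x|^2/4$, every integer $n\ge1$ and every $r\in(0,d^{1/2}/8]$,*
$$
{\rm pr}_{U_0}(N\le n,\ |Y-X|\ge r)\le2\exp(-cr^2/n^2)+2e^{-d/2}.
$$

Such an algorithm travels a distance of order at most one per query. In particular, a perfect sampler on $\mathcal U_2$ that never evaluates $U$ needs at least $cd^{1/2}$ expected queries for large $d$, even when the target happens to be Gaussian.

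## 3 Perfect simulation and unbiased estimation

### 3.1 Perfect samples and warm starts

**Theorem 3.** *Let $\nu\in\{2,3\}$. For large $d$, every sampler that is $(M,\delta)$-accurate on $\mathcal U_\nu$ satisfies*
$$
1+\sup_{U\in\mathcal U_\nu}E_U(N)\ \ge\ c\min\left[\left\{\frac{\log(1/\delta)}{\log(2M)}\right\}^{1/2},\ \left\{\frac{d^{1-\varepsilon}}{\log(2M)}\right\}^{1/(2\nu)}\right],
$$
*where $\log(1/0)=\infty$.*

We list four consequences for the worst-case expected number of queries on $\mathcal U_2$, for large $d$.

1. A perfect sampler needs at least $d^{1/4-\varepsilon}$ queries. Together with the upper bound of OpenAI (2026), this separates perfect from approximate sampling by a power of $d$.
2. An $M$-warm start, that is, a draw whose density relative to $\pi_U$ is at most $M$, needs at least $c\{d^{1-\varepsilon}/\log(2M)\}^{1/4}-1$ queries. Warm starts are a common hypothesis in mixing time bounds. The distribution $\mathcal N(0,I_d/2)$ gives $M=2^{d/2}$ for free, but reducing $\log M$ to $d^{1-\gamma}$ has polynomial cost for any fixed $\gamma>0$.
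3. Total variation error $\delta$ needs at least $c\min[\{\log(1/\delta)\}^{1/2},d^{1/4-\varepsilon}]-1$ queries. The polynomial bound thus holds already at $\delta=\exp(-d^{1/2})$.
4. Rényi divergence of order $\gamma>1$ at most one needs at least $c\min\{(\gamma-1)^{1/2},d^{1/4-\varepsilon}\}-1$ queries. Indeed, Hölder's inequality gives ${\rm pr}_U(Y\in A)\le\{e\pi_U(A)\}^{1-1/\gamma}\le e^2\pi_U(A)+e^{1-\gamma}$.

### 3.2 Unbiased estimation without invariance

Unbiasedness alone is not subject to these bounds, at least when efficiency is measured by summing variances over coordinates, as in Heng and Jacob (2019). The following is a routine instance of multilevel debiasing (Rhee and Glynn, 2015; Giles et al., 2020; Chada et al., 2023), which we record for comparison.

**Proposition 2.** *There is an estimator $H$, using at most $C$ gradient queries in expectation, such that $E(H)=\int x\,\pi_U(dx)$ and $E(|H|^2)\le Cd$ for every $U\in\mathcal U_2$.*

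One perfect sample has summed variance at least $d/2$, by the Cramér–Rao inequality. For the mean vector, unbiased estimation thus attains the precision of a perfect sample, up to a constant factor, at a cost that does not grow with $d$.

## 4 Discussion

Theorem 1 has the right exponent on $\mathcal U_2$ for a bounded number of queries. We have not shown that the speed $d^{1/4}$ can be sustained over $d^{1/4}$ queries on that class, so the exponent $1/4$ in Corollary 1 and Theorem 3 may not be sharp. Nor do we claim that Hamiltonian Monte Carlo is optimal: its known rate $d^{1/4}$ uses a Lipschitz Hessian, under which our lower bound is $d^{1/6-\varepsilon}$.

The results concern algorithms that are valid on a whole class and learn about the target only through counted queries. They do not cover free preprocessing, or methods that exploit a known structure such as a product form. It would be useful to know which structural assumptions remove the price of exactness.

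## A Intermediate results

### A.1 Elementary bounds

We fix $\nu\in\{2,3\}$. For $U\in\mathcal U_2$ and a Lipschitz function $g$, the Bakry–Émery criterion and Herbst's argument (Bakry et al., 2014, Chapter 5) give
$$
\log\pi_U(e^g)\le\pi_U(g)+{\rm Lip}(g)^2/2,\qquad {\rm var}_{\pi_U}(g)\le{\rm Lip}(g)^2. \tag{2}
$$
Define the shell $\mathcal A=\{x:d^{1/2}/4\le|x|\le5d^{1/2}\}$.

**Lemma 1.** *(i) For $U\in\mathcal U_2$, each ball of radius $d^{1/2}/4$, and the set $\{|x|>5d^{1/2}\}$, has $\pi_U$-probability at most $e^{-d/2}$. Moreover, $\int|x|^2\pi_U(dx)\le d$.*

*(ii) Let $U,U'\in\mathcal U_\nu$ satisfy $U'\ge U$ everywhere, $U'=U$ on a set $B$, and $U'=U+s$ on a set $A$. Under (1),*
$$
\int_B\pi_U(dx)K_{U'}(x,A)\le Me^{-s}\pi_U(A)+\delta .
$$

*Proof.* Since $|x|^2/2\le U(x)\le|x|^2$, we have $\pi_U\le2^{d/2}\mathcal N(0,I_d)$. Under $\mathcal N(0,I_d)$, a ball of radius $R$ has probability at most $(eR^2/d)^{d/2}$, and $\{|x|>R\}$ has probability at most $2^{d/2}e^{-R^2/4}$. This gives the first claims. The moment bound follows from $|x|^2\le x^\top\nabla U(x)$ and integration by parts.

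For (ii), let $Z'\le Z$ be the normalizing constants of $U'$ and $U$. Apply (1) to $U'$, multiply by $Z'/Z$, and restrict the integral to $B$. ∎

### A.2 Random potentials

Let $\zeta(x)=\zeta_0(|x|^2/d^2)$, where $\zeta_0$ is a fixed smooth function with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[4,\infty)$. For $f\in C^p(\mathbb R^d)$, set
$$
\tilde f(x)=f(x)-f(0)-x^\top\nabla f(0),\qquad U_f(x)=3|x|^2/4+\zeta(x)\tilde f(x).
$$
Write $\pi_f$ for the corresponding target and $Z_f\in(0,\infty)$ for its normalizing constant. The answer $J_xU_f$ is determined by $x$, $J_0f$ and $J_xf$.

Call $f$ *regular* if, on $\{|x|\le2d\}$, we have $\|\nabla^2f\|_{\rm op}\le\eta$ and, when $\nu=3$, also $\|\nabla^3f[e]\|_{\rm F}\le\eta$ for all unit vectors $e$. We choose the absolute constant $\eta>0$ so that, for every sum $f$ of at most two regular functions,
$$
U_f\in\mathcal U_\nu,\qquad\|\nabla^2U_f-3I_d/2\|_{\rm op}\le1/100. \tag{3}
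$$
This is possible by the product rule. On the support of $\zeta$ we have $|\tilde f(x)|\le\eta|x|^2$ and $|\nabla\tilde f(x)|\le2\eta|x|$, and the $j$th derivative of $\zeta$ has operator norm at most $Cd^{-j}$. Hence $\|\nabla^2(\zeta\tilde f)\|_{\rm op}\le C\eta$. In $\nabla^3(\zeta\tilde f)[e]$, the terms that differentiate $\zeta$ have operator norm at most $C\eta/d$, and so Frobenius norm at most $C\eta$.

Fix an even integer $m\ge4/\varepsilon$, and define
$$
\sigma^2=\frac d{\log^4d},\qquad S(\omega)=(1+|\omega|^2)^{-m/2-\nu}\,(1+|\omega|^2/d^2)^{-p-1}\quad(\omega\in\mathbb R^m).
$$
Let $F$ be the centred stationary Gaussian field on $\mathbb R^d$ with covariance
$$
E\{F(x)F(x')\}=\sigma^2\int S(\omega)e^{-|\omega|^2|x-x'|^2/(2d)}d\omega=\sigma^2E\int S(\omega)e^{{\rm i}\omega^\top\Gamma(x-x')}d\omega, \tag{4}
$$
where $\Gamma$ is an $m\times d$ matrix with independent $\mathcal N(0,1/d)$ entries. The moments $\mu_j=\int|\omega|^{2j}S(\omega)d\omega$ satisfy
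$$
\mu_j\le C\quad(j<\nu),\qquad\mu_\nu\le C\log d,\qquad\mu_j\le Cd^{2(j-\nu)}\quad(\nu<j\le p+2).
$$
Thus $F$ has a $C^{p+1}$ version. For a homogeneous polynomial $P$ of degree $j\le p+1$, (4) gives
$$
{\rm var}\{P(\nabla)F(x)\}=\sigma^2\mu_jd^{-j}E\{P(\xi)^2\},\qquad\xi\sim\mathcal N(0,I_d). \tag{5}
$$

**Lemma 2.** *For large $d$, the field $F$ is regular with probability at least $1-\exp(-d\log^2d)$.*

*Proof.* Consider the Gaussian process $e^\top\nabla^2F(x)e$, indexed by $|x|\le2d$ and $|e|=1$. When $\nu=3$, consider also $d^{-1/2}{\rm tr}\{\nabla^3F(x)[e]\}$ and ${\rm tr}\{B\nabla^3F(x)[e]\}$, where $B$ ranges over symmetric traceless matrices with $\|B\|_{\rm F}=1$. It suffices to bound each process by $\eta/2$ in absolute value.

Put $D=d$ for the first two processes and $D=d^2$ for the third. We have $E\{|\xi|^4(e^\top\xi)^2\}\le Cd^2$ and $E\{(\xi^\top B\xi)^2(e^\top\xi)^2\}\le C$. By (5), each process therefore has variance at most $\sigma_*^2=C/(D\log^3d)$.

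Each index set lies in a Euclidean ball of radius $3d$ and dimension at most $3D$. By (5) at the next order, the canonical metric is at most $d^C$ times the Euclidean one. Dudley's entropy bound (Adler and Taylor, 2007, Theorem 1.3.3) then bounds the expected supremum by $C\sigma_*(D\log d)^{1/2}\le C/\log d$. By the Borell–TIS inequality (ibid., Theorem 2.1.1), the supremum exceeds its mean by $\eta/4$ with probability at most $\exp\{-\eta^2/(32\sigma_*^2)\}\le\exp(-cd\log^3d)$. A union bound over the processes and their negatives completes the proof. ∎

### A.3 Changing values without changing derivatives

Fix distinct points $x_1,\ldots,x_n$, and let $\Sigma$ be the covariance matrix of $JF=(J_{x_i}F)_{i\le n}$. It is invertible, because the spectral measure of $F$ has a positive density and the functions $\xi\mapsto\xi^\alpha e^{{\rm i}\xi^\top x_i}$ are linearly independent. Write $\|b\|^2=b^\top\Sigma^{-1}b$. We identify $u\in\mathbb R^n$ with the vector that has value $u_i$ and vanishing derivatives at each $x_i$. Define the local oscillations
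$$
o_i(u,\rho)=\max\{|u_i-u_l|:\ |x_i-x_l|\le\rho\,d^{1/2}\}.
$$

**Lemma 3.** *Let $\theta=n^{-2/m}$, and let $u\in[0,1]^n$ satisfy $o_i\{u,4/(\theta d)\}=0$ for all $i$. Then*
$$
\|u\|^2\le\frac{C\log^5d}{d}\Big\{n+\sum_{j\ge1}4^{\nu j}\sum_{i=1}^no_i(u,6\cdot2^{-j}/\theta)^2\Big\}.
$$

*Proof.* Let $\mathcal E$ be the expression in braces. A standard Gaussian vector in $\mathbb R^m$ has norm below $\theta$ with probability at most $\theta^m=n^{-2}$. With probability at least $1/2$, the points $y_i=\Gamma x_i$ therefore satisfy
$$
|y_i-y_l|\ge\theta d^{-1/2}|x_i-x_l|\quad\text{for all }i,l. \tag{6}
$$
Fix such a $\Gamma$. We construct a smooth function $g$ on $\mathbb R^m$ that equals $u_l$ near each $y_l$.

For $0\le j\le j_*=\lfloor\log_2d\rfloor$, let $I_j$ index a maximal $2^{-j}$-separated subset of $\{y_1,\ldots,y_n\}$. Take a smooth $\varphi:\mathbb R^m\to[0,1]$, equal to one on the unit ball and supported in the ball of radius two. Take also a smooth $\beta\ge1/2$ with $\beta(t)=t$ for $t\ge1$. For $i\in I_j$, put
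$$
\varphi_{ji}(y)=\varphi\{2^j(y-y_i)\},\qquad\psi_{ji}=\varphi_{ji}\Big/\beta\Big(\sum_{l\in I_j}\varphi_{jl}\Big).
$$
At each scale at most $5^m$ supports overlap, so $|\partial^\alpha\psi_{ji}|\le C_\alpha2^{j|\alpha|}$. Moreover, $\sum_i\psi_{ji}=1$ near every $y_l$. Define $g=\sum_{j=0}^{j_*}g_j$, where
$$
g_0=\sum_{i\in I_0}u_i\psi_{0i},\qquad g_j=\sum_{i\in I_j}\sum_{l\in I_{j-1}}(u_i-u_l)\psi_{ji}\psi_{j-1,l}\quad(j\ge1).
$$
Near $y_l$, the sum telescopes to $\sum_iu_i\psi_{j_*i}$. Only indices with $|y_i-y_l|\le2^{1-j_*}\le4/d$ contribute, and these have $u_i=u_l$ by (6) and the hypothesis. Hence $g=u_l$ near $y_l$.

A term of $g_j$ vanishes unless $|y_i-y_l|\le6\cdot2^{-j}$. By (6) and bounded overlap, for $j\ge1$,
$$
\int|\partial^\alpha g_j|^2\le C_\alpha2^{j(2|\alpha|-m)}\sum_io_i(u,6\cdot2^{-j}/\theta)^2.
$$
For $j=0$ the bound is $C_\alpha n$. Write $g(y)=\int\hat g(\omega)e^{{\rm i}\omega^\top y}d\omega$, and note that
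$$
1/S(\omega)\le C(1+|\omega|^2)^{m/2+\nu}+Cd^{-2(p+1)}(1+|\omega|^2)^{m/2+\nu+p+1}.
$$
Plancherel's identity, the bound $2^j\le d$ and the Cauchy–Schwarz inequality over $j$ now give $\int|\hat g|^2/S\le C\mathcal E\log d$.

Finally, let $\ell$ be a vector of the same dimension as $JF$, and let $e_\omega(x)=e^{{\rm i}\omega^\top\Gamma x}$. Since $J(g\circ\Gamma)=u$,
$$
(\ell^\top u)^2=\Big|\int\hat g(\omega)\,\ell^\top Je_\omega\,d\omega\Big|^2\le C\mathcal E\log d\int S(\omega)|\ell^\top Je_\omega|^2d\omega .
$$
Integrating over the event (6) and using (4) gives $(\ell^\top u)^2\le C\mathcal E\sigma^{-2}(\log d)\,\ell^\top\Sigma\ell$. The choice $\ell=\Sigma^{-1}u$ proves the claim. ∎

### A.4 Change of measure

Fix an algorithm and an integer $n\ge3$. In the *basic experiment*, we draw $F$, draw $X\sim\pi_F$, and run the algorithm on $U_F$. If it asks for more than $n-2$ queries, we stop it and set $Y=0$. Put $x_1=0$ and $x_2=X$. Let $x_3,x_4,\ldots$ be the further distinct points queried, completed by a fixed rule to a list of $n$ distinct points. Write $a_i=J_{x_i}F$ and $a=(a_i)_{i\le n}$. Given $X$ and the seed, $x_i$ is a function of $a_1,\ldots,a_{i-1}$, and $Y$ is a function of $a$. The symbols pr and $E$ refer to this experiment.

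In a *shifted experiment*, $F$ and $X$ are drawn in the same way, but the run is driven by $a_i=J_{x_i}F+b_i$. Here $b_1=b_2=0$, and $b_i$ is a given function of $i$ and $x_i$. We write $E^b$ for the corresponding expectation.

For a fixed list of points, let $f_b(x)={\rm cov}\{F(x),JF\}\Sigma^{-1}b$. Evaluating $\Sigma$ and $f_b$ at the realized list, define
$$
\Lambda(b)=\exp\left(b^\top\Sigma^{-1}a-\|b\|^2/2\right)\frac{Z_F}{Z_{F-f_b}},\qquad W(b)=b^\top\Sigma^{-1}a-\pi_F(\zeta\tilde f_b).
$$
The map $b\mapsto W(b)$ is linear.

**Lemma 4.** *For every non-negative measurable $\phi$, we have $E^b\{\phi(X,Y)\}=E\{\phi(X,Y)\Lambda(b)\}$. For large $d$, if $F$ is regular, then $\log\Lambda(b)\ge W(b)-\|b\|^2$ for all $b$.*

*Proof.* Fix the seed and an input $x\ne0$, and let $F$ have its Gaussian law. Each point is determined by the earlier answers. Induction on $i$ therefore shows that the Gaussian conditioning formulas for a fixed list apply to the realized list. Thus $a$ has density $\mathcal N(a;0,\Sigma)$, with $\Sigma$ evaluated at the list generated by $a$. Given $a$, the field is distributed as $F^\circ+f_a$, where the law of the residual $F^\circ$ depends only on that list.

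Drawing $X\sim\pi_F$ introduces the weight $e^{-U_F(x)}/Z_F$, and $U_F(x)$ is a function $V(x,a_1,a_2)$. In the basic experiment, $(X,a)$ therefore has density
$$
e^{-V(x,a_1,a_2)}\,\mathcal N(a;0,\Sigma)\,E^\circ(1/Z_{F^\circ+f_a}),
$$
where $E^\circ$ averages over $F^\circ$.

In the shifted experiment, $JF=a-b$. Since $b_i$ is determined by the earlier answers, the map $a\mapsto a-b$ preserves Lebesgue measure. Since $b_1=b_2=0$, the density of $(X,a)$ becomes
$$
e^{-V(x,a_1,a_2)}\,\mathcal N(a-b;0,\Sigma)\,E^\circ(1/Z_{F^\circ+f_a-f_b}).
$$
This is the density obtained by weighting the basic experiment by $\Lambda(b)$, which proves the first claim.

For the second claim, the Cauchy–Schwarz inequality and (5) give $|\nabla f_b|\le\|b\|(\sigma^2\mu_1/d)^{1/2}\le C\|b\|/\log^2d$ everywhere. Hence ${\rm Lip}(\zeta\tilde f_b)\le\|b\|$ for large $d$. If $F$ is regular, (2) and (3) yield
$$
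Z_{F-f_b}/Z_F=\pi_F(e^{\zeta\tilde f_b})\le\exp\{\pi_F(\zeta\tilde f_b)+\|b\|^2/2\}.\qquad∎
$$

### A.5 Hidden steps

Fix a smooth non-decreasing function $\chi$, equal to zero on $(-\infty,-1]$ and one on $[1,\infty)$. Given $n$, a height $s>0$ and a smooth $h:\mathbb R^d\to\mathbb R$, define the steps
$$
D_k=s\,\chi(4nh-2k+1),\qquad k=1,\ldots,2n. \tag{7}
$$
The step $D_k$ rises from $0$ to $s$ across the *slab* $\{(k-1)/(2n)<h<k/(2n)\}$, and all its derivatives vanish elsewhere. The slabs are disjoint. We call $h$ a *ramp* if $h(0)<0$ and every $D_k$ is regular. With $\bar h=\min\{1,\max(0,h)\}$ and $L\ge1$, define the event
$$
\Omega_h=\left\{h(X)\le0,\ \ |\bar h(x_i)-\bar h(x_l)|\le Ld^{-1/2}|x_i-x_l|\text{ for all }i,l\right\}.
$$

**Proposition 3.** *Let the algorithm be $(M,\delta)$-accurate on $\mathcal U_\nu$. Suppose that $n\ge3$, $s\ge1$, $L\ge1$ and $s(nL)^{2\nu}\le d^{1-\varepsilon}$. For large $d$, there is an event $G$, on which $F$ is regular, with ${\rm pr}(G)\ge1-d^{-2}$ and the following property. For every ramp $h$ and every Borel set $A\subseteq\mathcal A\cap\{h\ge1\}$,*
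$$
{\rm pr}(G\cap\Omega_h\cap\{Y\in A\})\le2e^{s/2}\left[Me^{-s}E\{\pi_F(A)\}+\delta+e^{-d\log^2d}\right]. \tag{8}
$$

*Proof.* We first define $G$. Let $\mathcal V$ be the set of $u\in\{0,1/n,\ldots,1\}^n$ with $u_1=u_2=0$, and put $\lambda=24n\log d$. Let $G$ be the event that $F$ is regular and $\Lambda(-\lambda u)\le e^{\lambda/8}$ for all $u\in\mathcal V$. By Lemma 4, each $\Lambda(-\lambda u)$ has mean one. Markov's inequality and Lemma 2 give
$$
{\rm pr}(G^c)\le(n+1)^nd^{-3n}+e^{-d\log^2d}\le d^{-2}.
$$
On $G$, Lemma 4 also gives
$$
W(u)\ge-1/8-\lambda\|u\|^2\qquad(u\in\mathcal V). \tag{9}
$$

Fix $h$ and $A$. Let $b^k$ be the shift with $b^k_i=J_{x_i}D_k$ for $i\ge3$. Let $P_k$ be the probability of $\{h(X)\le0,\ Y\in A\}$ in the experiment shifted by $b^k$. When $h(X)\le0$, both $J_{x_1}D_k$ and $J_{x_2}D_k$ vanish, so the shifted run is a run on $U_{F+D_k}=U_F+\zeta D_k$. If $F$ is regular, this potential belongs to $\mathcal U_\nu$. It equals $U_F$ on $\{h\le0\}$ and $U_F+s$ on $A$. Stopped runs do not contribute, since $0\notin A$. Lemmas 1(ii) and 2 give
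$$
P_k\le Me^{-s}E\{\pi_F(A)\}+\delta+e^{-d\log^2d}.
$$
By Lemma 4, $P_k$ is also the expectation of $\Lambda(b^k)$ restricted to $\{h(X)\le0,\ Y\in A\}$. It thus suffices to show that, on $G\cap\Omega_h$,
$$
\frac1{2n}\sum_{k=1}^{2n}\Lambda(b^k)\ge\frac12e^{-s/2}. \tag{10}
$$

Choose a set $\mathcal K$ of $n$ slabs that contain none of $x_1,\ldots,x_n$. For $k\in\mathcal K$, we have $b^k=su^k$ with $u^k\in\{0,1\}^n$ and $u^k_1=u^k_2=0$. The average $\bar u=n^{-1}\sum_{k\in\mathcal K}u^k$ belongs to $\mathcal V$.

If $o_i(u^k,\rho)=1$, then the interval defining slab $k$ lies entirely within distance $L\rho$ of $\bar h(x_i)$, on one side of it. There are at most $4nL\rho$ such slabs, and none if $L\rho<1/(2n)$. Therefore
$$
\frac1n\sum_{k\in\mathcal K}o_i(u^k,\rho)^2\le4L\rho,\qquad o_i(\bar u,\rho)^2\le(4L\rho)^2,
$$
and both left-hand sides vanish when $\rho<1/(2nL)$.

Since $nL\le d^{1/4}$ and $1/\theta\le n$, the hypothesis of Lemma 3 holds for large $d$. Only scales with $2^j\le12nL/\theta$ contribute to its bound. Summing the geometric series gives
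$$
\frac1n\sum_{k\in\mathcal K}\|u^k\|^2\le B,\qquad\|\bar u\|^2\le\frac Bn,\qquad B=\frac{C\log^5d}{d}\Big(\frac{nL}\theta\Big)^{2\nu}.
$$
The factor $1/n$ gained by averaging offsets the factor $n$ in $\lambda$.

Now $\theta^{-2\nu}=n^{4\nu/m}\le d^{2/m}\le d^{\varepsilon/2}$, so $sB\le Cd^{-\varepsilon/2}\log^5d$. For large $d$ we obtain $sB\le1/4$ and $\lambda\|\bar u\|^2\le24B\log d\le1/8$. By (9), $W(\bar u)\ge-1/4$. Lemma 4, Jensen's inequality and the linearity of $W$ then yield
$$
\frac1n\sum_{k\in\mathcal K}\Lambda(su^k)\ge\exp\{sW(\bar u)-s^2B\}\ge e^{-s/2},
$$
which implies (10). ∎

## B Proofs of Theorems 1–3 and Corollary 1

The first two proofs use spherical steps. For $0<r\le d^{1/2}/8$ and $z\in\mathbb R^d$, put
$$
h_z(x)=2-4|x-z|^2/r^2,\qquad A_z=\mathcal A\cap\{x:|x-z|\le r/4\}.
$$
These have the following properties.

- We have $A_z\subseteq\{h_z\ge1\}$. If $A_z$ is non-empty, then $|z|>r$, and so $h_z(0)<0$.
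- If $Y\in A_z$ and $|Y-X|\ge r$, then $|X-z|\ge3r/4$, and so $h_z(X)\le0$.
- The function $\bar h_z$ is $(6/r)$-Lipschitz.
- If $z$ is uniform on the ball of radius $6d^{1/2}$ about the origin, each point of $\mathcal A$ belongs to $A_z$ with probability $q=\{r/(24d^{1/2})\}^d$.

By the chain rule, the corresponding steps (7) satisfy, for unit vectors $e$,
$$
\|\nabla^2D_k\|_{\rm op}\le Csn^2/r^2,\qquad\|\nabla^3D_k[e]\|_{\rm F}\le Cs(n^3+n^2d^{1/2})/r^3. \tag{11}
$$

*Proof of Theorem 1.* If $nd^{\alpha_\nu+\varepsilon}>10d^{1/2}$, the claim follows from Lemma 1(i), since $X$ and $Y$ both have law $\pi_U$. Otherwise put $r=nd^{\alpha_\nu+\varepsilon/2}$, which lies in $[1,d^{1/2}/8]$ for large $d$.

We apply Proposition 3 with $n+2$ points, $M=1$, $\delta=0$, $s=4\log d$ and $L=6d^{1/2}/r$. Its hypothesis holds because
$$
s\{(n+2)L\}^{2\nu}\le Cd^{1-\nu\varepsilon}\log d\le d^{1-\varepsilon}.
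$$
The first bound in (11) tends to zero uniformly in $n$, and so does the second when $\nu=3$. Hence $h_z$ is a ramp whenever $A_z$ is non-empty. Averaging (8) over $z$ gives
$$
q\,{\rm pr}(G,\ N\le n,\ Y\in\mathcal A,\ |Y-X|\ge r)\le2d^2\left(d^{-4}q+e^{-d\log^2d}\right).
$$
We have $q\ge(24d^{1/2})^{-d}$. Using Lemma 1(i) to remove the restriction $Y\in\mathcal A$, we obtain for large $d$
$$
{\rm pr}(F\text{ is regular},\ N\le n,\ |Y-X|\ge r)\le4d^{-2}.
$$
Since $F$ is regular with probability at least $1/2$, some regular realization gives a potential $U_F$ with the required property. ∎

*Proof of Theorem 2.* Take $s=cr^2/n^2$, with $c$ so small that the first bound in (11) is at most $1/2$. If $A_z$ is non-empty, then $U_0+D_k\in\mathcal U_2$ for all $k$.

A run on $U_0$ with at most $n$ queries misses at least $n$ of the $2n$ slabs. If it misses slab $k$, the same input and seed produce the same run on $U_0+D_k$, because the algorithm uses only derivatives. Averaging Lemma 1(ii) over $k$ gives
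$$
{\rm pr}_{U_0}\{N\le n,\ h_z(X)\le0,\ Y\in A_z\}\le2e^{-s}\pi_{U_0}(A_z).
$$
Averaging over $z$ yields ${\rm pr}_{U_0}(N\le n,\ Y\in\mathcal A,\ |Y-X|\ge r)\le2e^{-s}$. Lemma 1(i) completes the proof. ∎

*Proof of Corollary 1.* The $k$-fold iterate of the algorithm is invariant and makes at most $kQ$ queries in expectation. Put $n=\lfloor d^{1/(2\nu)-\varepsilon/2}\rfloor$. By Markov's inequality, the iterate makes more than $n$ queries with probability at most $d^{-\varepsilon/2}$. For large $d$, we have $nd^{\alpha_\nu+\varepsilon/4}\le d^{1/2}/8$. Theorem 1, with $\varepsilon/4$ in place of $\varepsilon$, provides $U$ such that
$$
{\rm pr}(|X_k-X_0|\ge d^{1/2}/8)\le d^{-\varepsilon/2}+1/d .
$$
The same holds for the second chain. By Lemma 1(i), $|X_0-X'_0|\ge d^{1/2}/4$ except with probability $e^{-d/2}$. On that event, $\tau\le k$ forces $X_k=X'_k$, so one chain has moved by at least $d^{1/2}/8$. A union bound gives the result. ∎

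*Proof of Theorem 3.* We use planar steps, which affect regions of larger probability and so tolerate larger values of $\delta$. Let $Q=1+\sup_UE_U(N)$, and put
$$
n=\lceil10Q\rceil+2,\qquad s=2\log(32M),\qquad t=C_0ns^{1/2},\qquad L=10,
$$
where $C_0$ is a large absolute constant. Then $n\le13Q$ and $s\le10\log(2M)$. Suppose that the theorem fails with a sufficiently small $c$. For large $d$, we then have
$$
s(nL)^{2\nu}\le d^{1-\varepsilon},\qquad100t^2\le\min\{d,\log(1/\delta)\}. \tag{12}
$$

Draw $v\sim\mathcal N(0,I_d/d)$ independently of the basic experiment, and define
$$
h_v(x)=v^\top x/t-1,\qquad A_v=\{x\in\mathcal A:\ v^\top x\ge8t\,d^{-1/2}|x|\}.
$$
Then $A_v\subseteq\{h_v\ge1\}$. If $|v|\le2$, the second and third derivatives of the steps (7) have norms at most $Csn^2/t^2$ and $Csn^3/t^3$. Hence $h_v$ is a ramp when $C_0$ is large enough. Each point of $\mathcal A$ belongs to $A_v$ with the same probability $q$, the standard Gaussian tail beyond $8t$, and $q\ge e^{-33t^2}$. Integrating (8) over $\{|v|\le2\}$ and using (12) gives
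$$
{\rm pr}(G\cap\Omega_{h_v}\cap\{Y\in A_v,\ |v|\le2\})\le q/16+4e^{s/2-100t^2}<q/8. \tag{13}
$$

We show that the left-hand side is at least $q/8$. Let $G'$ be the event that $G$ holds, $N\le n-2$, $Y\in\mathcal A$, $|X|\le5d^{1/2}$ and $|X^\top Y|/|Y|\le d^{1/2}/20$. Condition on a regular $F$.

- The bound on $N$ fails with probability at most $1/10$.
- By (1) and Lemma 1(i), the conditions $Y\in\mathcal A$ and $|X|\le5d^{1/2}$ exclude a further probability of at most $(2M+1)e^{-d/2}+\delta$. This is below $1/10$ by (12).
- Since $\pi_F(\nabla U_F)=0$, (3) and Lemma 1(i) show that the mean of $\pi_F$ has norm at most $d^{1/2}/150$. The sampler ignores its input, so $X$ is independent of $Y$ given $F$. By (2) and Chebyshev's inequality, the last condition excludes a probability of at most $C/d$.

Hence ${\rm pr}(G')\ge1/2$ for large $d$.

Fix an outcome in $G'$, and condition $v$ on the event $Y\in A_v$. Then $d^{1/2}v=gY/|Y|+\xi$, where $g$ is a standard Gaussian variable conditioned to exceed $8t$, and $\xi$ is an independent standard Gaussian vector orthogonal to $Y$. Consider the event that $g\le9t$ and
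$$
|\xi^\top(x_i-x_l)|\le t|x_i-x_l|/10\quad\text{for all }i,l.
$$
Its conditional probability is at least $1-e^{-8t^2}-n^2e^{-t^2/200}$, which exceeds $1/2$ when $C_0$ is large. On this event, $|h_v(x_i)-h_v(x_l)|\le10d^{-1/2}|x_i-x_l|$. Since $X=x_2-x_1$, we also have $v^\top X\le9t/20+t/2\le t$. Thus $\Omega_{h_v}$ holds.

Finally, Gaussian concentration and (12) give ${\rm pr}(|v|>2)\le e^{-d/2}\le q/4$. The left-hand side of (13) is therefore at least ${\rm pr}(G')(q/2-q/4)\ge q/8$, a contradiction. ∎

## C Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Put $\lambda=1/(10d^{1/2})$ and draw $V\sim\mathcal N(X,\lambda I_d)$. Given $V=v$, the input has law
$$
\pi^v(dx)\propto\exp\{-U(x)-|x-v|^2/(2\lambda)\}dx.
$$
Perform one Metropolis–Hastings step for $\pi^v$ with the independent proposal $q^v=\mathcal N\{v-\lambda\nabla U(v),\lambda I_d\}$. This algorithm is invariant, and it queries only $V$, $X$ and the proposal.

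The gradient of $\log(d\pi^v/dq^v)$ at $x$ has norm at most $2|x-v|$. By the Gaussian logarithmic Sobolev inequality, the expected Kullback–Leibler divergence of $\pi^V$ from $q^V$ is at most $2\lambda E(|X-V|^2)=1/50$. Pinsker's inequality bounds their expected total variation distance by $1/10$. Given $V=v$, the rejection probability equals the total variation distance between $\pi^v\otimes q^v$ and $q^v\otimes\pi^v$, so its mean is at most $1/5$.

The proposal lies within $(\lambda d)^{1/2}/4$ of $X$ with probability at most $(e/16)^{d/2}\le1/20$. Since $(\lambda d)^{1/2}/4\ge d^{1/4}/13$, the claim follows. ∎

*Proof of Proposition 2.* Use Hamiltonian dynamics over the time $T=1/4$. The difference $\Delta$ between two trajectories with equal initial momenta solves $\Delta''(t)=-B(t)\Delta(t)$, with $I_d\preceq B(t)\preceq2I_d$ and $\Delta'(0)=0$. Iterating the corresponding integral equation gives
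$$
|\Delta(T)|\le\left[1-T^2/2+\{\cosh(2^{1/2}T)-1-T^2\}\right]|\Delta(0)|\le0.98\,|\Delta(0)|.
$$
Since $\nabla U$ is $2$-Lipschitz and vanishes at the origin, the leap-frog scheme with $L$ steps, started from position $x$ and momentum $\xi$, has error at most $C(|x|+|\xi|)/L$.

Let $(X_j)_{j\le0}$ be a stationary chain that uses the exact dynamics; it serves only in the analysis. For $\ell\ge0$, start a chain from the origin at time $-100(\ell+1)$. Run it with the same momenta, with $L_02^\ell$ leap-frog steps per iteration and with no Metropolis–Hastings correction. Let $Y_\ell$ be its state at time zero.

For a large absolute constant $L_0$, the root mean square distance $e_j$ between the two chains satisfies $e_{j+1}\le0.99e_j+Cd^{1/2}2^{-\ell}$, and it is initially at most $d^{1/2}$. Hence $E(|Y_\ell-X_0|^2)\le Cd4^{-\ell}$.

Draw $\ell\ge1$ independently, with probability $w_\ell\propto2^{-3\ell/2}$, and return $H=Y_0+(Y_\ell-Y_{\ell-1})/w_\ell$. The expectations telescope to $E(H)=E(X_0)$. The second moment is at most $Cd(1+\sum_\ell4^{-\ell}/w_\ell)\le Cd$. The expected number of gradient queries is at most $C\sum_\ell w_\ell(\ell+1)2^\ell\le C$. ∎
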